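# Loss-sensitive Dimensions and the Exact Accuracy of Improper Agnostic Learning with Convex Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of predictors that is too rich to be learned to every accuracy can still be learned to some accuracy. We determine the best one when the learner may output a predictor outside the class. The result holds for every class, and for every bounded loss that is convex and Lipschitz on a finite-dimensional compact convex set of predictions. The best accuracy is the scale at which a combinatorial quantity, the conflict dimension, becomes finite. If this dimension is $d$ at scale $\epsilon$, then $O((d+\ln(1/\delta))/\tau^2)$ examples give excess loss at most $\epsilon+\tau$ with probability $1-\delta$, with a constant depending only on the loss.

For the absolute loss this bound is optimal in the worst case over classes, and it answers a question of Aiyer, Mansour, Moran, Shao, and Waknine. For the square loss on $[0,1]$, the best accuracy is the supremum of $4\gamma(1-\gamma)\alpha(1-\alpha)$ over the margins $\gamma$ and levels $\alpha$ at which the class shatters arbitrarily large sets. Hence the bounds of order $\gamma$ and $\gamma^2$ proved by Alon, Ben-David, Cesa-Bianchi, and Haussler both have the right order for some classes. For learners confined to the class, with arbitrary learning maps and finitely supported distributions, the best accuracy can be independent of ZFC.

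**Keywords:** Agnostic learning, scale-sensitive dimensions, sample complexity, Helly's theorem, chaining.

## 1 Introduction

An agnostic learner receives independent examples from an unknown distribution and tries to predict almost as well as the best member of a class $\mathcal H$. The class is *$\epsilon$-learnable* if a sample size independent of the distribution brings the learner within $\epsilon$ of that benchmark. Alon, Ben-David, Cesa-Bianchi, and Haussler [2] proposed that the complexity of $\mathcal H$ should be measured at a scale matched to $\epsilon$. For the square loss, they proved that $\mathcal H$ is $\epsilon$-learnable for all $\epsilon$ exactly when the $P_\gamma$-dimension (fat-shattering dimension) of Kearns and Schapire [14] is finite for all $\gamma$.

At a single accuracy, their results leave a gap. Finite dimension at scale $\gamma$ gives accuracy of order $\gamma$, while infinite dimension only rules out accuracies of order $\gamma^2$. This leaves two questions. For which $\epsilon$ is a given class $\epsilon$-learnable? Which dimension controls the sample size at that $\epsilon$?

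The $P_\gamma$-dimension cannot answer them. Consider the class of all functions from the integers into $[0.4,0.6]$, and the class of all functions into $[0,0.2]$. They have the same $P_\gamma$-dimension for every $\gamma$. Yet, as we show, their best accuracies under the square loss are $0.09$ and $0.0324$.

We answer both questions with a dimension whose witnesses are defined through the loss. The answer applies to all bounded convex Lipschitz losses with finite-dimensional predictions. It loses nothing in the scale, and its sample bound has the same form as the optimal bound for binary classification. Our learners are *improper*: their output need not lie in $\mathcal H$. Those of [2] are proper. Our lower bounds apply to both kinds, and Theorem 4.3 shows that the finite restrictions of a class do not determine its best proper accuracy.

The closest earlier results concern the absolute loss. Improving on Bartlett and Long [8], Long [17] showed that $P_\gamma$-dimension $d$ gives the optimal accuracy $\gamma+\tau$ from $\tilde O(d/\tau^3)$ examples. Aiyer et al. [1] obtained $\tilde O(d/\tau^2)$ and asked whether the logarithmic factors can be removed. Alon, Hanneke, Moran, and Waknine [4] removed them for uniform convergence. That does not settle the learning question, because empirical risk minimization can miss the optimal accuracy. For the class of all functions into $[0,2\gamma]$ it may have excess loss close to $2\gamma$, while the constant $\gamma$ has excess loss at most $\gamma$. In another direction, Bressan et al. [10] used shattering by prescribed sets of labels to describe the attainable cost-sensitive errors in *realizable* classification with finitely many labels.

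Our proof has two main steps. The first extends the counting of shattered pairs in [2], in the sequential form of Alon, Hanneke, Holzman, and Moran [3], with Helly's theorem in place of a majority vote. It gives small families of predictors that dominate the members of $\mathcal H$ up to $\epsilon$ and a small error.

The second step is a chaining argument. As in [4], the difficulty is that successive approximations to one hypothesis need not be close to each other. In [4] this is handled by aligning Euclidean covers. We use a principle that holds for any loss: if two losses lie below the same function and are far apart, then one of them lies well below it on average. This gain pays for the long step in the chain.

## 2 The conflict dimension

Let $X$ and $Y$ be arbitrary nonempty sets of instances and labels. Let the set of predictions $A\subseteq[0,1]^k$ be compact and convex. We call a loss $\ell:A\times Y\to[0,1]$ *regular* if, for some $L\ge1$, every function $\ell(\cdot,y)$ is convex and $L$-Lipschitz in the maximum norm $\|\cdot\|$.

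The square, absolute, quantile, and Brier losses are regular after normalization. If randomized predictions are allowed, so is any bounded loss with finitely many predictions, by taking $A$ to be a simplex.

Let $\mathcal H$ be a nonempty class of functions from $X$ to $A$, and let $P$ be a distribution on $X\times Y$. For $g:X\to A$ put $\ell_g(x,y)=\ell(g(x),y)$. We write $P(f)$ for the mean of $f$ and $P_n(f)$ for its average over $n$ independent examples. The *excess loss* of $g$ is $P(\ell_g)-\inf_{h\in\mathcal H}P(\ell_h)$.

A learner maps samples to functions from $X$ to $A$. The class is *$\epsilon$-learnable* if some learner satisfies

$$\lim_{n\to\infty}\sup_P\Pr\{\text{the excess loss after $n$ examples exceeds }\epsilon\}=0 .$$

Let $\operatorname{acc}(\mathcal H)$ be the infimum of the $\epsilon>0$ for which this holds. As in [2], we disregard computation and assume that the functions and events we consider are measurable.

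We recall the dimensions used in [2] for $A=[0,1]$. The class *shatters* $x_1,\dots,x_d$ *with levels $\alpha_i$ and margins $\gamma_i>0$* if every pattern of the alternatives

$$h(x_i)\le\alpha_i-\gamma_i\qquad\text{or}\qquad h(x_i)\ge\alpha_i+\gamma_i$$

is realized by some $h\in\mathcal H$. The $P_\gamma$-dimension is the largest $d$ for which this is possible with all margins equal to $\gamma$. The $V_\gamma$-dimension also requires all levels to be equal.

Our dimension replaces these two alternatives by requirements on the loss. Fix $\epsilon\ge0$.

- A *demand* is a pair $(y,c)\in Y\times[0,1]$. A prediction $p$ *meets* it if $\ell(p,y)\le c$.
- A finite set $N$ of demands is an *$\epsilon$-conflict* if no $p\in A$ satisfies $\ell(p,y)\le c+\epsilon$ for all $(y,c)\in N$.
- $\mathcal H$ *$C_\epsilon$-shatters* a sequence $x_1,\dots,x_d$ if there are $\epsilon$-conflicts $N_1,\dots,N_d$ with the following property. For every choice of $z_i\in N_i$, there is an $h\in\mathcal H$ such that $h(x_i)$ meets $z_i$ for all $i$. Points may repeat.

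The *conflict dimension* $C_\epsilon\text{-dim}(\mathcal H)$ is the supremum of the lengths of such sequences. It is nonincreasing in $\epsilon$.

We can also separate the role of the class from that of the loss. Call $(v_0,\dots,v_k)\in A^{k+1}$ *persistent* if, for every $d$ and every $\eta>0$, there are $x_1,\dots,x_d$ on which $\mathcal H$ realizes each pattern in $\{v_0,\dots,v_k\}^d$ to within $\eta$ at every point. This notion depends only on $\mathcal H$, and resembles the independence tuples of topological dynamics [15]. The *radius* of a tuple depends only on the loss:

$$\operatorname{rad}(v_0,\dots,v_k)=\min_{p\in A}\ \max_{i}\ \sup_{y\in Y}\ \bigl[\ell(p,y)-\ell(v_i,y)\bigr].$$

It is a continuous function of the tuple.

**Theorem 2.1** *Let $\ell$ be a regular loss, let $\mathcal H\subseteq A^X$, and let $\epsilon\ge0$. Learners may be improper.*

1. *Suppose $C_\epsilon\text{-dim}(\mathcal H)\le d<\infty$. For all $0<\tau<1$ and $0<\delta\le1/2$, there is a learner that uses at most*
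$$C\,\frac{d+\ln(1/\delta)}{\tau^2}$$
*examples and, for every $P$, has excess loss at most $\epsilon+\tau$ with probability at least $1-\delta$. The constant $C$ depends only on $k$ and $L$.*

2. *Suppose $C_\epsilon\text{-dim}(\mathcal H)\ge d\ge1$ and $0<\tau\le\epsilon$. For every learner using at most $\tau d/4$ examples, there is a finitely supported $P$ on which its excess loss exceeds $\epsilon-\tau$ with probability at least $\tau/2$.*

3. *The best accuracy is*
$$\operatorname{acc}(\mathcal H)=\inf\{\epsilon\ge0: C_\epsilon\text{-dim}(\mathcal H)<\infty\}=\sup\bigl(\{0\}\cup\{\operatorname{rad}(\mathbf v):\mathbf v\text{ persistent}\}\bigr).$$

Thus one set of tuples determines the best accuracy of a class under all regular losses at once.

## 3 Proof of the main theorem

We first discretize the predictions and prove a mistake bound for the discretized class. From it we build finite families of predictors, one for each precision. We then show how to choose among these families without a logarithmic loss.

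In this section $O(\cdot)$ hides constants depending only on $k$ and $L$. Put $r=k+1$.

Fix $\epsilon\ge0$ and a precision $\sigma=2^{-j}$, where $j\ge1$. For $v\in A$ let

$$K_v=\{p\in A:\ \ell(p,y)\le\ell(v,y)+\sigma+\epsilon\ \text{ for all }y\in Y\}.$$

This set is compact and convex, and it contains $v$. The sets $K_{v_0},\dots,K_{v_k}$ have empty intersection exactly when $\operatorname{rad}(v_0,\dots,v_k)>\epsilon+\sigma$.

**Lemma 3.1** *Let $W_1,\dots,W_d\subseteq A$ satisfy $\bigcap_{v\in W_i}K_v=\emptyset$ for each $i$. Suppose that for every choice of $v_i\in W_i$, some $h\in\mathcal H$ has $\|h(x_i)-v_i\|\le\sigma/L$ for all $i$. Then $\mathcal H$ $C_\epsilon$-shatters $x_1,\dots,x_d$.*

**Proof.** The closed sets $\{p\in A:\ell(p,y)\le\ell(v,y)+\sigma+\epsilon\}$, for $v\in W_i$ and $y\in Y$, have empty intersection. By compactness, so do finitely many of them. We may discard those with $\ell(v,y)+\sigma>1$, since they equal $A$. The remaining pairs $(y,\ell(v,y)+\sigma)$ form an $\epsilon$-conflict. Each of these demands is met by every prediction within $\sigma/L$ of the corresponding $v$. □

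Choose $B\subseteq A$ of size at most $b=\lceil L/\sigma\rceil^k$ such that every point of $A$ is within $\sigma/L$ of $B$. Round each $h\in\mathcal H$ pointwise to a nearest function $\bar h:X\to B$, and call the resulting class $\bar{\mathcal H}$. Then

$$p\in K_{\bar h(x)}\quad\Longrightarrow\quad \ell(p,y)\le\ell(h(x),y)+\epsilon+2\sigma\ \text{ for all }y. \tag{1}$$

Call $W\subseteq B$ *incompatible* if $|W|\le r$ and $\bigcap_{v\in W}K_v=\emptyset$. There are at most $b^r$ incompatible sets, and each has at least two elements. Helly's theorem in $\mathbb R^k$ gives:

$$\text{if }B'\subseteq B\text{ contains no incompatible set, then some }p\in A\text{ lies in }K_v\text{ for all }v\in B'. \tag{2}$$

A class $F\subseteq\bar{\mathcal H}$ *strongly shatters* $(x_i)_{i\in I}$ *according to* the incompatible sets $(W_i)_{i\in I}$ if it realizes every pattern in $\prod_{i\in I}W_i$. Let $d_j$ be the supremum of the lengths of sequences strongly shattered by $\bar{\mathcal H}$. By Lemma 3.1,

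$$d_j\le C_\epsilon\text{-dim}(\mathcal H)\qquad\text{for every }j. \tag{3}$$

**Lemma 3.2** *Let $d_j\le D$ for an integer $D\ge1$, and let $m\ge D$. Suppose that $x_1,\dots,x_m$ are known in advance, and that the values $v_t=\bar h(x_t)$ of an unknown $\bar h\in\bar{\mathcal H}$ are revealed in order. There is a rule that chooses $p_t\in A$ before seeing $v_t$ and has $p_t\notin K_{v_t}$ for at most $rD\ln(emb^r/D)$ values of $t$.*

**Proof.** For $F\subseteq\bar{\mathcal H}$, let $S_t(F)$ be the set of pairs $(I,(W_i)_{i\in I})$, with $I\subseteq\{t,\dots,m\}$, such that $F$ strongly shatters $(x_i)_{i\in I}$ according to $(W_i)_{i\in I}$. The empty pair is included exactly when $F\ne\emptyset$. Then

$$|S_1(\bar{\mathcal H})|\le\sum_{i=0}^D\binom mi b^{ri}\le(emb^r/D)^D .$$

At time $t$, let $F$ consist of the functions that agree with the values seen so far, and put $F_v=\{f\in F:f(x_t)=v\}$. Fix an incompatible set $W$. Let $U$ be the union and $V$ the intersection of the sets $S_{t+1}(F_v)$, $v\in W$.

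Every pair in $U$ belongs to $S_t(F)$. Every pair in $V$ gives a further member of $S_t(F)$, obtained by adding the index $t$ with the set $W$. Hence $|S_t(F)|\ge|U|+|V|$. Since $|W|\ge2$,

$$\sum_{v\in W}|S_{t+1}(F_v)|\le(|W|-1)|U|+|V|\le(|W|-1)|S_t(F)| .$$

Since $|W|\le r$, some $v\in W$ has $|S_{t+1}(F_v)|\le(1-1/r)|S_t(F)|$. Therefore

$$B'=\{v\in B:\ |S_{t+1}(F_v)|>(1-1/r)|S_t(F)|\}$$

contains no incompatible set. Use (2) to choose $p_t$ in $K_v$ for all $v\in B'$.

The count $|S_t(F)|$ never increases from one step to the next, and it is always at least $1$. When $p_t\notin K_{v_t}$ we have $v_t\notin B'$, so the count is multiplied by at most $1-1/r\le e^{-1/r}$. The bound follows. □

The rule is also defined when $F$ is empty, since $B'$ is then empty.

The next lemma combines Lemma 3.2 with two known devices: compression by boosting, as in [12], and the enumeration of labelings of an unlabeled sample, as in [13]. We write $t_+=\max\{t,0\}$.

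**Lemma 3.3** *Let $d_j\le D$ for an integer $D\ge1$. From $O(Dj^32^j)$ examples one can construct a set $G_j$ of predictors with $\ln|G_j|=O(Dj^3)$ and the following property. For every $P$ and every fixed $h\in\mathcal H$, with probability at least $1-e^{-3Dj}$ some $g\in G_j$ satisfies*

$$P\bigl((\ell_g-\ell_h-\epsilon)_+\bigr)\le10\cdot2^{-j}.$$

**Proof.** Let $R=\lceil2r\ln(1/\sigma)\rceil$. Let $\mu$ and $\nu$ be the least positive integers with

$$\mu\ge4r^2\ln(e\mu b^r),\qquad \sigma\nu\ge2R\ln(2e\nu b).$$

Put $m=\mu D$ and $n=\nu m$. Since $\ln b=O(j)$, we have $R=O(j)$, $\mu=O(j)$, and $\nu=O(j^22^j)$. Thus $n=O(Dj^32^j)$.

*A weak predictor.* A multiset $T$ of $m$ pairs from $X\times B$ defines a random prediction at any point $x$. Order $T$ uniformly at random and choose $t\in\{1,\dots,m\}$ uniformly. Replace the $t$-th point by $x$, and return the $t$-th prediction of the rule in Lemma 3.2. Let $e_T(x,v)$ be the probability that this prediction is outside $K_v$.

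Let $Q$ be a finitely supported distribution on pairs $(x,\bar h(x))$. Draw $T$ and a test pair independently from $Q$. After the replacement, the sequence is again an independent sample from $Q$, and it is independent of $t$. By Lemma 3.2 and the choice of $\mu$, the probability of a miss is at most $1/(4r)$. So some multiset $T$ from the support of $Q$ satisfies

$$Q(e_T)\le1/(4r). \tag{4}$$

*Combining weak predictors.* Given $T_1,\dots,T_R$ and $x$, consider the values $v\in B$ with

$$\frac1R\sum_{s=1}^Re_{T_s}(x,v)<\frac1r. \tag{5}$$

Take any $r$ or fewer of these values. By the union bound, the random prediction from a uniformly chosen $T_s$ lies in all of their sets $K_v$ with positive probability. So the values satisfying (5) contain no incompatible set. By (2), we can define $g(x)$ to lie in $K_v$ for all of them, using a fixed choice rule.

Draw $x_1,\dots,x_n$ from the marginal of $P$. Let $G_j$ consist of all predictors $g$ obtained in this way from multisets of pairs $(x_i,v)$, with $i\le n$ and $v\in B$. Each such $g$ has a *description* consisting of $R$ multisets of size $m$ from $\{1,\dots,n\}\times B$. The number of descriptions is at most

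$$\binom{nb+m-1}{m}^R\le e^{\Gamma},\qquad \Gamma=mR\ln(2e\nu b)=O(Dj^3).$$

Our choices give $\sigma n\ge2\Gamma$, $n\ge2mR$, and $\Gamma\ge3Dj$.

*A predictor that fits the sample.* Give each index $i$ weight $1$. In round $s$, choose $T_s$ satisfying (4) for the distribution on the pairs $(x_i,\bar h(x_i))$ that is proportional to the weights. Then multiply the weight of $i$ by $\exp(e_{T_s}(x_i,\bar h(x_i)))$.

Since $e^t\le1+2t$ on $[0,1]$, the total weight after $R$ rounds is at most $ne^{R/(2r)}$. If (5) fails for $(x_i,\bar h(x_i))$, then $i$ has weight at least $e^{R/r}$. This happens for at most $ne^{-R/(2r)}\le\sigma n$ indices. Thus, for the resulting $g$, the set

$$E_g=\{x:g(x)\notin K_{\bar h(x)}\}$$

contains $x_i$ for at most $\sigma n$ indices $i$.

*Generalization.* Fix a description and condition on the at most $mR$ sample points that it mentions. This determines $g$ and leaves at least $n/2$ independent points. If $E_g$ has probability greater than $8\sigma$, the expected number of these points in $E_g$ exceeds $4\sigma n$. By the Chernoff bound, the probability that there are at most $\sigma n$ of them is then at most $e^{-\sigma n}$.

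Take a union bound over descriptions. Except with probability $e^{\Gamma-\sigma n}\le e^{-3Dj}$, the predictor found above has $E_g$ of probability at most $8\sigma$. By (1), it satisfies $P((\ell_g-\ell_h-\epsilon)_+)\le2\sigma+8\sigma$. □

Minimizing the empirical loss over a single $G_j$ would give part 1 of the theorem with an extra factor of order $\ln^3(1/\tau)$. The next lemma removes that factor. It assumes nothing about the distances between members of different families.

**Lemma 3.4** *Let $\Lambda\ge\max\{1,\ln(1/\delta)\}$, and let $G_1,\dots,G_J$ be sets of predictors with $\ln|G_j|\le\Lambda j^3$. There is a rule that selects $\hat g\in\bigcup_jG_j$ from $n=\lceil\Lambda4^J\rceil$ examples and has the following property. Let $P$ be a distribution and $\psi$ a bounded function on $X\times Y$, both unknown to the rule. Suppose each $G_j$ contains a $g_j^*$ with*

$$P\bigl((\ell_{g_j^*}-\psi)_+\bigr)\le\beta_j:=10\cdot2^{-j}.$$

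*Then, with probability at least $1-\delta/2$, we have $P(\ell_{\hat g})\le P(\psi)+c\,2^{-J}$, where $c$ is an absolute constant.*

**Proof.** Put $\lambda_j=2^{j/2-J}/8$, so that $\sum_{j\le J}\lambda_j\le1/2$. A *chain* is a sequence $\mathbf g=(g_1,\dots,g_q)$ with $1\le q\le J$ and $g_j\in G_j$. With the convention $\ell_{g_0}=0$, define

$$U_{\mathbf g}=\ell_{g_q}+\sum_{j=1}^q\lambda_j(\ell_{g_j}-\ell_{g_{j-1}})^2 .$$

The rule minimizes $P_n(U_{\mathbf g})$ over chains of all lengths. It returns the last member of a minimizing chain.

We first show that this criterion bounds the true loss. Let $|Z|\le1$ and $0<\lambda\le1/2$. The inequality $e^{t-t^2}\le1+t$, valid for $t\ge-1/2$, gives $P(e^{-\lambda Z-\lambda^2Z^2})\le e^{-\lambda P(Z)}$. By Markov's inequality, except with probability $e^{-w}$,

$$P(Z)\le P_n(Z)+\lambda P_n(Z^2)+\frac{w}{\lambda n}.$$

Apply this to every $Z=\ell_{g_j}-\ell_{g_{j-1}}$, with $\lambda=\lambda_j$ and $w=6\Lambda j^3$. There are at most $e^{2\Lambda j^3}$ such functions for each $j$. The total failure probability is therefore at most $\sum_je^{-4\Lambda j^3}\le\delta/4$. Outside this event, summing along a chain shows that every chain satisfies

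$$P(\ell_{g_q})\le P_n(U_{\mathbf g})+48\cdot2^{-J}\sum_{j\ge1}j^32^{-j/2}. \tag{6}$$

Next we find a chain with a small value of the criterion. Let $s_j=P(\psi)-P(\ell_{g_j^*})$. Choose $q$ to maximize $s_q$, and put $s=s_q$ and $\mathbf g^*=(g_1^*,\dots,g_q^*)$. Note that $s\ge s_J\ge-\beta_J$. The identity $|t|=-t+2t_+$ gives

$$P(|\ell_{g_j^*}-\psi|)\le s_j+2\beta_j\le s_++2\beta_j .$$

Losses lie in $[0,1]$, so the triangle inequality yields

$$P\bigl((\ell_{g_j^*}-\ell_{g_{j-1}^*})^2\bigr)\le2s_++6\beta_j$$

for $j\ge2$. The same bound is trivial for $j=1$. Using $\sum_j\lambda_j\le1/2$, we obtain

$$P(U_{\mathbf g^*})\le P(\psi)-s+s_++6\sum_{j\le J}\lambda_j\beta_j\le P(\psi)+\beta_J+8\cdot2^{-J}\sum_{j\ge1}2^{-j/2}. \tag{7}$$

The function $U_{\mathbf g^*}$ does not depend on the sample and takes values in $[0,3/2]$. By Hoeffding's inequality, $P_n(U_{\mathbf g^*})\le P(U_{\mathbf g^*})+2\cdot2^{-J}$ except with probability $\delta/4$. Combine this with (7), and with (6) for the minimizing chain. □

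**Proof of Theorem 2.1.** *Part 1.* Put $D=d+\lceil\ln(1/\delta)\rceil$. Let $J\ge1$ be the least integer with $(c+1)2^{-J}\le\tau$. For the analysis, fix $h\in\mathcal H$ whose expected loss is within $2^{-J}$ of the infimum.

By (3), Lemma 3.3 applies for every $j\le J$. Constructing $G_1,\dots,G_J$ takes $\sum_{j\le J}O(Dj^32^j)=O(D4^J)$ examples. All the constructions succeed for $h$, except with probability $\sum_je^{-3Dj}\le\delta/2$.

Now apply Lemma 3.4 to a fresh sample, with $\Lambda=O(D)$ and $\psi=\ell_h+\epsilon$. With probability at least $1-\delta$ in all, the excess loss is at most $\epsilon+(c+1)2^{-J}\le\epsilon+\tau$. The total sample size is $O(D4^J)=O(D/\tau^2)$.

*Part 2.* Let $x_1,\dots,x_d$ be $C_\epsilon$-shattered with conflicts $N_1,\dots,N_d$. The existence of a conflict forces $\epsilon<1$. For each $i$,

$$\min_{p\in A}\max_{(y,c)\in N_i}[\ell(p,y)-c]>\epsilon .$$

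The loss is convex and continuous on the compact convex set $A$. The minimax theorem therefore gives a distribution $Q_i$ on $N_i$ under which $\ell(p,y)-c$ has mean greater than $\epsilon$ for every $p\in A$.

Draw $(y_i,c_i)$ from $Q_i$, independently for each $i$. Let $P$ be the law of $(x_i,y_i)$ for a uniform index $i$. By shattering, some $h\in\mathcal H$ has $P(\ell_h)\le d^{-1}\sum_ic_i$. So the excess loss of the learner's output $g$ is at least

$$\frac1d\sum_{i=1}^d\bigl[\ell(g(x_i),y_i)-c_i\bigr].$$

Condition on the $n$ sampled indices. For an unsampled $i$, the demand $(y_i,c_i)$ is independent of $g$, so the $i$-th term has mean greater than $\epsilon$. Every other term is at least $-1$. Hence the expected excess loss is at least $\epsilon-2n/d\ge\epsilon-\tau/2$.

The excess loss is at most $1$, and $\epsilon-\tau\ge0$. It therefore exceeds $\epsilon-\tau$ with probability at least $\tau/2$. This holds on average over $P$, and so it holds for some $P$.

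*Part 3.* The first equality follows from parts 1 and 2.

Suppose a persistent tuple has radius greater than $\epsilon\ge0$. For small $\sigma$ its sets $K_{v_i}$ have empty intersection. Lemma 3.1 then gives $C_\epsilon\text{-dim}(\mathcal H)=\infty$, so $\operatorname{acc}(\mathcal H)\ge\epsilon$.

Conversely, let $0\le\epsilon<\operatorname{acc}(\mathcal H)$. If $d_j$ is finite, apply Lemma 3.3 with $D$ large, and minimize the empirical loss over $G_j$ on a large second sample. This shows that $\mathcal H$ is $(\epsilon+11\cdot2^{-j})$-learnable. Hence $d_j=\infty$ for all large $j$.

For each such $j$ there are only finitely many incompatible sets. One of them is therefore used at every position of arbitrarily long strongly shattered sequences. List its elements as a $(k+1)$-tuple, with repetitions if necessary. This tuple has radius greater than $\epsilon$, and $\mathcal H$ realizes its patterns to within $2^{-j}/L$. Any limit point of these tuples, as $j\to\infty$, is persistent and has radius at least $\epsilon$. □

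## 4 Applications to regression

In this section $A=Y=[0,1]$, and $\ell$ is the absolute loss $|p-y|$ or the square loss $(p-y)^2$. In the *p-concept model* of [2], the labels are restricted to $\{0,1\}$.

The first result answers the question of [1] on learning at the optimal scale. Their scale parameter is the full width $2\gamma$.

**Theorem 4.1** *Consider the absolute loss and improper learners.*

1. *If $P_\gamma\text{-dim}(\mathcal H)\le d$, then for $0<\tau<1$ and $0<\delta\le1/2$, excess loss at most $\gamma+\tau$ is attainable with probability $1-\delta$ from $O((d+\ln(1/\delta))/\tau^2)$ examples.*
2. *For every $0<\gamma\le1/8$ and $d\ge1$, there is a class with $P_\gamma$-dimension at most $d$ for which this requires $\Omega((d+\ln(1/\delta))/\tau^2)$ examples whenever $\tau\le1/32$ and $\delta\le1/20$.*

*The implied constants are absolute.*

For the square loss, let $\Sigma(\mathcal H)$ be the set of pairs $(\gamma,\alpha)$ such that $\mathcal H$ shatters arbitrarily large sets with common margin $\gamma$ and common level $\alpha$. Let $\gamma^*$ be the supremum of the margins that occur in $\Sigma(\mathcal H)$. Empty suprema are $0$. By rounding levels and applying the pigeonhole principle, $\gamma^*$ is also the scale at which the $P_\gamma$- and $V_\gamma$-dimensions become finite.

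**Theorem 4.2** *Consider the square loss and improper learners, with labels in $[0,1]$ or in the p-concept model.*

1. *The best accuracy is*
$$\operatorname{acc}(\mathcal H)=\sup_{(\gamma,\alpha)\in\Sigma(\mathcal H)}4\gamma(1-\gamma)\,\alpha(1-\alpha).$$
2. *Consequently,*
$$\bigl(2\gamma^*(1-\gamma^*)\bigr)^2\le\operatorname{acc}(\mathcal H)\le\gamma^*(1-\gamma^*).$$
*For each $\gamma^*\in(0,1/2]$, every value in this interval occurs.*
3. *If $C_\epsilon\text{-dim}(\mathcal H)\le d$, then for $0<\tau<1$ and $0<\delta\le1/2$, excess loss at most $\epsilon+\tau$ is attainable with probability $1-\delta$ from*
$$O\left(\frac{d+\ln(1/\delta)}{\tau}\,\ln^3\frac2\tau\right)$$
*examples.*

Both theorems rest on an explicit description of the conflict dimension.

**Lemma 4.1** *Let $u=\alpha-\gamma$ and $v=\alpha+\gamma$ lie in $[0,1]$, with $\gamma\ge0$. Then*

$$\operatorname{rad}(u,v)=\begin{cases}\gamma&\text{for the absolute loss,}\\ 4\gamma(1-\gamma)\alpha(1-\alpha)&\text{for the square loss.}\end{cases}$$

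*For either loss, a sequence is $C_\epsilon$-shattered if and only if it is shattered with levels $\alpha_i$ and margins $\gamma_i$ such that $\operatorname{rad}(\alpha_i-\gamma_i,\alpha_i+\gamma_i)>\epsilon$ for all $i$. The conflicts can be chosen to use only the labels $0$ and $1$.*

**Proof.** For both losses, a difference $\ell(p,y)-\ell(p',y)$ is monotone in $y$. Its supremum is thus attained at $y=0$ or $y=1$, and

$$\operatorname{rad}(u,v)=\min_p\max\{\ell(p,0)-\ell(u,0),\ \ell(p,1)-\ell(v,1)\}. \tag{8}$$

The first term increases with $p$ and the second decreases. For the absolute loss they are equal at $p=\alpha$, with value $\gamma$. For the square loss they are equal at $p=\alpha+\gamma(1-2\alpha)$, with value

$$(p-u)(p+u)=2\gamma(1-\alpha)\cdot2\alpha(1-\gamma).$$

The demands $(0,\ell(u,0))$ and $(1,\ell(v,1))$ are met exactly by the predictions $p\le u$ and $p\ge v$, respectively. By (8), they form an $\epsilon$-conflict when $\operatorname{rad}(u,v)>\epsilon$. This proves the "if" direction, with labels $0$ and $1$.

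Conversely, consider a conflict used in a $C_\epsilon$-shattering. Each of its demands is met by some prediction. So the sets $\{p:\ell(p,y)\le c+\epsilon\}$ are nonempty intervals with no common point, and two of them are disjoint.

The predictions that meet these two demands form two disjoint closed intervals. Let $u<v$ be their facing endpoints. If $\operatorname{rad}(u,v)\le\epsilon$, then some $p$ would satisfy both demands to within $\epsilon$, which is impossible. Hence $\operatorname{rad}(u,v)>\epsilon$. Meeting the first demand forces $p\le u$, and meeting the second forces $p\ge v$. □

**Proof of Theorem 4.1.** Lemma 4.1 gives $C_\gamma\text{-dim}(\mathcal H)\le P_\gamma\text{-dim}(\mathcal H)$. So part 1 follows from Theorem 2.1.

For part 2, let $X=\{1,\dots,d\}\times\mathbb N$. Let $\mathcal H$ consist of all functions

$$h(i,t)=(1-2\gamma)\theta_i+2\gamma w_{it},\qquad \theta_i\in\{0,1\},\quad w_{it}\in(0,1).$$

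The values of one function at two points with the same $i$ differ by less than $2\gamma$. Two such points cannot be shattered with margin $\gamma$, so the $P_\gamma$-dimension is at most $d$.

Put $\Delta=8\tau$. Consider the problem of estimating $\theta\in\{0,1\}^d$ from $n$ independent pairs $(i,y)$, where $i$ is uniform and the bit $y$ equals $\theta_i$ with probability $1/2+\Delta$. Attach an independent uniform $t\in\{1,\dots,M\}$ to each pair and run the learner. Let $g$ be its output, and put $\bar g_i=M^{-1}\sum_{t\le M}g(i,t)$.

Let $M\to\infty$. Outside an event of probability $o(1)$, no point is repeated. The sample can then be coupled with one drawn from the uniform distribution $P$ on a $d\times M$ table of independent labels with these biases. The unsampled labels are independent of $g$. Hence, with error terms that tend to $0$ in probability,

$$P(\ell_g)=\frac12-\Delta+\frac{2\Delta}d\sum_i|\bar g_i-\theta_i|+o(1),$$

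$$\inf_hP(\ell_h)\le(1-2\gamma)\Bigl(\frac12-\Delta\Bigr)+o(1).$$

For the second estimate, let $w_{it}$ approach the label in the table.

Excess loss at most $\gamma+\tau$ thus implies $d^{-1}\sum_i|\bar g_i-\theta_i|\le\gamma+1/16+o(1)<1/5$. So for large $M$ and every $\theta$, rounding $\bar g$ recovers at least $3/5$ of the bits with probability at least $1-2\delta$.

We finish with the usual two testing bounds (see [5, Chapter 5]). For uniform $\theta$, the expected fraction of correct bits is at least $0.54$. Changing one bit of $\theta$ changes the law of the sample by $O(\Delta\sqrt{n/d})$ in total variation, so $n=\Omega(d/\tau^2)$. The estimate also distinguishes the all-zero vector from the all-one vector with error at most $2\delta$. This requires $n=\Omega(\ln(1/\delta)/\tau^2)$. □

**Proof of Theorem 4.2.** By Lemma 4.1, the conflict dimension is the same for the two label sets. Hence so is the best accuracy.

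If $(\gamma,\alpha)\in\Sigma(\mathcal H)$, the lemma shows that $C_\epsilon\text{-dim}(\mathcal H)=\infty$ for every $\epsilon<4\gamma(1-\gamma)\alpha(1-\alpha)$. Conversely, if $(\alpha-\gamma,\alpha+\gamma)$ is persistent, then $(\gamma',\alpha)\in\Sigma(\mathcal H)$ for all $0<\gamma'<\gamma$. Part 1 now follows from part 3 of Theorem 2.1.

Every pair in $\Sigma(\mathcal H)$ has $\gamma\le\alpha\le1-\gamma$. Thus $\gamma(1-\gamma)\le\alpha(1-\alpha)\le1/4$, which gives the inequalities in part 2.

Now take the class of all functions from $\mathbb N$ into $[\alpha-\gamma^*,\alpha+\gamma^*]$. By (8), the persistent pair of largest radius consists of the two endpoints. The best accuracy is therefore $4\gamma^*(1-\gamma^*)\alpha(1-\alpha)$. As $\alpha$ ranges over $[\gamma^*,1/2]$, this takes every value in the stated interval.

For part 3 we use the following result of Audibert [6]. For the square loss and any finite set $G$ of $[0,1]$-valued predictors, there is a learner whose expected loss after $n$ examples is at most $\min_{g\in G}P(\ell_g)+O(\ln(|G|/\delta)/n)$, with probability at least $1-\delta/2$. Apply it, on a fresh sample, to the set $G_j$ of Lemma 3.3, with $D=d+\lceil\ln(1/\delta)\rceil$ and $j=\lceil\log_2(30/\tau)\rceil$. □

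We end with proper learners. As in [2], these are deterministic maps from samples to $\mathcal H$. The next result adapts the argument of Ben-David, Hrubeš, Moran, Shpilka, and Yehudayoff [9]. As in their work, distributions are finitely supported and learners are arbitrary maps, so no measurability is required.

For an infinite set $X$, let $\mathcal H_X$ be the class of all functions from $X$ to $[0,1]$ with finite support. All these classes have the same restrictions to finite sets.

**Theorem 4.3** *Consider the square loss, finitely supported distributions, and arbitrary deterministic proper learners. The infimum of the $\epsilon$ for which $\mathcal H_X$ is $\epsilon$-learnable is $1/4$ if $|X|<\aleph_\omega$, and is $1$ otherwise. Hence, if ZFC is consistent and $1/4<\epsilon<1$, the proper $\epsilon$-learnability of $\mathcal H_{[0,1]}$ in this sense is independent of ZFC.*

**Proof.** Let $\Phi$ map the $m$-element subsets of $X$ to finite subsets of $X$. An $(m+1)$-element set $U$ is *free* if $x\notin\Phi(U\setminus\{x\})$ for all $x\in U$. Kuratowski [16] proved, for $m\ge1$, that every such $\Phi$ has a free set if and only if $|X|\ge\aleph_m$.

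Suppose $|X|<\aleph_m$, and take $\Phi$ with no free set. Let $S$ consist of the sample points together with all sets $\Phi(V)$, where $V$ is an $m$-element set of sample points. Output the function equal to $1/2$ on $S$ and to $0$ elsewhere.

Among any $n+1$ points, at most $m$ lie outside the set $S$ built from the other $n$, since $m+1$ such points would form a free set. By symmetry, the expected probability of $X\setminus S$ is at most $m/(n+1)$. The loss on $S$ is at most $1/4$. By Markov's inequality, every $\epsilon>1/4$ is attained. No $\epsilon<1/4$ is attained, by part 2 of Theorem 2.1 and Lemma 4.1 with $\gamma=\alpha=1/2$.

Suppose $|X|\ge\aleph_\omega$. Fix a proper learner, a sample size $n$, and any $m$. Let $\Phi(V)$ be the union of the supports of the learner's outputs on the samples in $(V\times\{1\})^n$. Take a free set $U$, and let $P$ be uniform on $U\times\{1\}$.

The learner's output vanishes at every unsampled point of $U$, while the indicator of $U$ has loss $0$. The excess loss is therefore at least $1-n/(m+1)$, and $m$ was arbitrary.

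Finally, $2^{\aleph_0}=\aleph_1$ and $2^{\aleph_0}>\aleph_\omega$ are both consistent relative to ZFC. □

## 5 Conclusions and open problems

For improper learning with a regular loss, the conflict dimension determines the best attainable accuracy. It also determines the sample size, up to an arbitrarily small shift $\tau$ in accuracy and a factor polynomial in $1/\tau$. For the absolute loss it reduces to the fat-shattering dimension. For the square loss it depends on the level of the shattering as well as its margin, which accounts for the gap in [2].

Three questions remain. The first is the correct power of the logarithm in part 3 of Theorem 4.2. The second is the correct dependence of the sample size on the dimension $k$ of the predictions, which we have not tried to optimize.

The third is the extension to infinite-dimensional predictions, where the definition itself must change. For classification with infinitely many labels, the conflict dimension at scale $0$ is the Natarajan dimension, and its finiteness does not imply learnability [11].
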